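\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Minimax Rates and Sharp Wasserstein Stability\\ for Kernel Regression after Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel ridge regression on the leading $d$ empirical principal components of $m$ inputs, of which $n$ are labeled. The target is the conditional mean of the output given the population components, which need not be sufficient. In terms of the usual exponents $\alpha$ (eigenvalue decay) and $\beta$ (approximation), Eckstein, Iske and Trabs bound the cost of estimating the components by $m^{-\beta/(\beta+2)}$, and by $m^{-\beta/(\beta+1)}$ if the fitted function is uniformly bounded and Lipschitz. We prove the overall rate $n^{-\beta/(\beta+\alpha)}+m^{-\beta/(\beta+\gamma)}$ with no condition on the fitted function. Here $\gamma=1$ in general, and $\gamma=2\alpha/d$ for bounded inputs whose components have a regular density. In the second case, for $d\ge2$, the rate for known components is attained without unlabeled data. For Mat\'ern kernels, both rates are minimax optimal. We also show that the Lipschitz constant of kernel regression in the Wasserstein distance $W_p$, $1\le p\le2$, has exact order $\lambda^{-1/p}$ in the regularization parameter.
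\end{abstract}

\section{Introduction}

High-dimensional inputs are often compressed before they enter a nonparametric regression. A standard combination is principal component analysis (PCA) followed by kernel ridge regression. Since the principal components are themselves estimated, the regression is fitted to perturbed inputs. This paper determines how much accuracy is lost as a result.

Let $X\in\R^D$ be the input, $Y$ a bounded output and $P$ the projection onto the leading $d$ principal directions of $X$. The two-step procedure estimates
\[
\E[Y\mid PX].
\]
PCA does not look at the output, so this function generally differs from $\E[Y\mid X]$. Their $L^2$-distance $\Delta$ is called the structural error. Suppose that $P$ is estimated from $m$ inputs and that $n\le m$ of them carry a label. If $P$ were known, kernel regression would have a squared error of order at most $n^{-\beta/(\beta+\alpha)}$, with $\alpha$ and $\beta$ as in Assumption~\ref{ass:ab} below. We call this the \emph{oracle rate}.

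\medskip
\citet{EIT} analyze the procedure through a stability estimate in the Wasserstein distance $W_1$. Their bound contains the supremum norm and the Lipschitz constant of the fitted function. On the event that these are bounded, they obtain the rate $n^{-\beta/(\beta+1)}$ for $m=n$, and they show that this event is likely when the target belongs to the reproducing kernel Hilbert space. In general their bound is the first line of the following table, subject to a further lower bound on $n$ in terms of the regularization parameter. They leave open whether the loss of $\alpha$ from the rate is real. The other two lines are our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:rates}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & Term added to the oracle rate & Oracle rate holds if\\
\hline
\citet{EIT} & $m^{-\beta/(\beta+2)}$ & $m\ge n^{(\beta+2)/(\beta+\alpha)}$\\
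Here, any design & $m^{-\beta/(\beta+1)}$ & $m\ge n^{(\beta+1)/(\beta+\alpha)}$\\
Here, regular design & $m^{-\beta/(\beta+2\alpha/d)}$ & $m\ge n$ and $d\ge2$\\
\hline
\end{tabular}
\end{center}
A design is regular if $X$ is bounded and $PX$ has a density which is bounded above and below on a convex set. For $D\ge d+2$, the last line covers every kernel admitted by \citet{EIT}.

Theorem~\ref{thm:lower} shows that, for Mat\'ern kernels, no estimator improves on either of our rates. Thus the loss of $\alpha$ is unavoidable for general designs, while for regular designs it disappears exactly when $d\ge2$. For a regular design and a target of Sobolev smoothness $k$, the minimax rate is
\[
n^{-2k/(2k+d)}+m^{-2k/(2k+2)}.
\]
In other words, estimating the components costs as much as a two-dimensional regression, whatever the value of $d$.

\medskip
The upper bounds rest on two observations. First, if a perturbation of the inputs is measured in mean square, it is paired with the mean square residual of the regression, which is always bounded. This yields a stability estimate in $W_2$ that involves no norm of the solution (Theorem~\ref{thm:stab}). The argument is in the spirit of the perturbation theory for least squares of \citet{Wedin}; for stability in total variation see \citet{CXZ}. Second, for a regular design, the eigenvalue decay alone implies a bound on mean square gradients, and this bound can replace the Lipschitz constant (Proposition~\ref{prop:grad}).

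\medskip
The closest later work is by \citet{BHW}, who prove risk bounds for kernel ridge regression with predicted inputs in which the input error enters additively. They require the input map to be independent of the labeled sample and the target to have a best approximation in the Hilbert space. Their regression model corresponds to $\Delta=0$ in our setting, as does that of \citet{KimKim}. Oracle properties of local smoothers after a \emph{sufficient} reduction are proved by \citet{KLV} and \citet{FRS}. Our lower bounds show that additive bounds fail in general when $\Delta>0$.

The mechanism behind this failure is visible in the work of \citet{MRS} on local linear smoothing with generated covariates. Their expansion contains a term in which the first-stage error is multiplied by the structural residual and by the derivative of the smoothing kernel. They assume that the conditional mean of this residual is smooth for all indices near the true one. We make no assumption on $\E[Y\mid QX]$ for $Q\ne P$.

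\medskip
Section~\ref{sec:kernel} contains the setting, two sampling inequalities and the stability result. Section~\ref{sec:dimred} treats general reduction maps and then gives the upper and lower bounds for PCA. Section~\ref{sec:ex} presents examples, including the least favorable distributions. The proofs are collected in Section~\ref{sec:proofs}.

\medskip
We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for closed balls. Positive constants $c,C$ may change from line to line. They depend only on $d$, the kernel, the output bound $M$ and the constants in the assumptions in force.

\section{Kernel Regression: Sampling Inequalities and Stability}\label{sec:kernel}

\subsection{Setting}

\begin{assumption}\label{ass:kernel}
The kernel $K(x,x')=\phi(|x-x'|)$ is positive semidefinite on $\R^D$, with $\phi(0)=1$ and $1-\phi(r)\le L^2r^2/2$ for all $r\ge0$.
\end{assumption}

This assumption is in force throughout. Fix $d<D$, let $\HH$ be the reproducing kernel Hilbert space of $K$ on $\R^d$, and put $K_z=K(z,\cdot)$. Then $\|K_z-K_{z'}\|_\HH\le L|z-z'|$, so that $\|h\|_\infty\le\|h\|_\HH$ and $\|h\|_{\rm Lip}\le L\|h\|_\HH$. For $\lambda\in(0,1]$ and a distribution $\pi$ on $\R^d\times[-M,M]$, define
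\[
f_{\lambda,\pi}:=\argmin_{f\in\HH}\int(f(z)-y)^2\,d\pi+\lambda\|f\|_\HH^2,
\qquad
\|h\|_{\pi,\lambda}^2:=\|h\|_{L^2(\pi)}^2+\lambda\|h\|_\HH^2 .
\]
We use the same norm for measures on $\R^d$. Boldface denotes clipping: $\boldsymbol h=(-M)\vee(h\wedge M)$.

Let $(Z,Y)\sim\tilde\rho$ take values in $\R^d\times[-M,M]$. Write $\mu$ for the law of $Z$, $\mu_n$ for the empirical measure of $n$ independent copies of $Z$, and $g(z)=\E[Y\mid Z=z]$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $T=\int K_z\otimes K_z\,\mu(dz)$. Up to zeros, these are also the eigenvalues of the integral operator of $K$ on $L^2(\mu)$. Set
\[
\mathcal A(\lambda):=\min_{f\in\HH}\|f-g\|^2_{L^2(\mu)}+\lambda\|f\|^2_\HH,
\qquad
\mathcal G(\lambda):=\sum_{j\ge1}\log(1+\sigma_j/\lambda).
\]
The following conditions are standard \citep{SHS,EIT}.

\begin{assumption}\label{ass:ab}
There are $\alpha,\beta\in(0,1]$ and $C_\alpha,C_\beta>0$ such that
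\begin{itemize}
\item[(i)] $\sigma_j\le C_\alpha j^{-1/\alpha}$ for all $j\ge1$,
\item[(ii)] $\mathcal A(\lambda)\le C_\beta\lambda^\beta$ for all $\lambda\in(0,1]$.
\end{itemize}
\end{assumption}

Since $\sum_j\sigma_j=1$, part (i) always holds with $\alpha=1$. Part (i) implies
\begin{equation}\label{eq:G}
\mathcal G(\lambda)\le C\lambda^{-\alpha}.
\end{equation}
For $\alpha<1$ this follows by comparison with $\int_0^\infty\log(1+C_\alpha x^{-1/\alpha}/\lambda)\,dx$, and for $\alpha=1$ from $\log(1+x)\le x$.

\subsection{Two Sampling Inequalities}

The first inequality passes from the sample to the population. It is uniform over $\HH$, and hence applies to functions fitted to perturbed inputs.

\begin{lemma}\label{lem:transfer}
The random variable
\[
\Xi:=\sup_{h\in\HH}\Big(\|\boldsymbol h-g\|_{L^2(\mu)}-2\|\boldsymbol h-g\|_{L^2(\mu_n)}-102\sqrt\lambda\,\|h\|_\HH\Big)_+
\]
satisfies $\E[\Xi^2]\le CM^2(1+\mathcal G(\lambda))/n$ with a universal constant $C$.
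\end{lemma}

The second inequality needs a condition on the design.

\begin{assumption}\label{ass:reg}
The measure $\mu$ is concentrated on a compact convex set $\Omega\subseteq B(0,R)$ which contains a ball of radius $c_0$. On $\Omega$, it has a Lebesgue density with values in $[c_0,1/c_0]$.
\end{assumption}

\begin{proposition}\label{prop:grad}
Grant Assumptions \ref{ass:ab}(i) and \ref{ass:reg}, and let $K$ be positive semidefinite on $\R^{d+2}$. Let $\lambda\in(0,1]$ and $r=\lambda^{\alpha/d}$. With probability at least $1-Cr^{-d}\exp(-cnr^d)$, all $h\in\HH$ satisfy
\[
\int\sup_{B(z,r)}|\nabla h|^2\,(\mu+\mu_n)(dz)\le C\lambda^{-2\alpha/d}\,\|h\|^2_{\mu_n,\lambda}.
\]
\end{proposition}

The Lipschitz bound would give the factor $\lambda^{-1}$ instead of $\lambda^{-2\alpha/d}$. The condition on $K$ is automatic if $D\ge d+2$. The proof uses local polynomial approximation, as in the sampling inequalities of \citet{NWW}, but the required smoothness is deduced from the eigenvalue decay.

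\subsection{Sharp Stability Result}

Let $W_p$ be the Wasserstein distance of order $p$ for the metric $|z_1-z_2|+|y_1-y_2|$.

\begin{theorem}\label{thm:stab}
Let $p\in[1,2]$, $1/p+1/q=1$ and $\lambda\in(0,1]$. For distributions $\rho_1,\rho_2$ on $\R^d\times[-M,M]$ and $f_j=f_{\lambda,\rho_j}$,
\begin{align*}
\|f_1-f_2\|_{\rho_1,\lambda}
&\le\Big(\lambda^{\frac12-\frac1p}\big(1\vee\|f_2\|_{\rm Lip}\big)+L\lambda^{-\frac12}\|y-f_2\|_{L^q(\rho_2)}\Big)W_p(\rho_1,\rho_2)\\
&\le(1+3LM)\,\lambda^{-1/p}\,W_p(\rho_1,\rho_2).
\end{align*}
Conversely, if $\phi$ is not constant, then for all sufficiently small $\lambda$ there are $\rho_1\ne\rho_2$ with $\|f_1-f_2\|_{L^2(\rho_1)}\ge c\lambda^{-1/p}W_p(\rho_1,\rho_2)$.
\end{theorem}

For $p=1$, the first inequality gives, up to a constant, the $L^2(\rho_1)$-estimate of \citet[Section~2.3]{EIT}. Its worst-case factor $\lambda^{-1}$ therefore cannot be improved, but passing to $W_2$ reduces the factor to $\lambda^{-1/2}$. The next section develops a statistical version of the case $p=2$.

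\section{Dimensionality Reduction}\label{sec:dimred}

Let $(X,Y)\sim\rho$ take values in $\R^D\times[-M,M]$, and put $f_\rho(x)=\E[Y\mid X=x]$. From independent copies of $(X,Y)$ we observe
\[
(X_1,Y_1),\dots,(X_n,Y_n)\quad\text{and}\quad X_{n+1},\dots,X_m,\qquad m\ge n.
\]
We denote the law of $X$ by $\rho_X$ and the empirical measure of $X_1,\dots,X_n$ by $\rho_{X,n}$.

\subsection{Estimates for General Reduction Maps}

Let $A\colon\R^D\to\R^d$ be measurable, and let $\hat A$ be a random map which depends measurably on $X_1,\dots,X_m$. Neither needs to be linear. We use the notation of Section~\ref{sec:kernel} for $Z=A(X)$. The two-step estimator is $\hat{\boldsymbol f}\circ\hat A$, where
\[
\hat f:=\argmin_{f\in\HH}\frac1n\sum_{i=1}^n\big(f(\hat A(X_i))-Y_i\big)^2+\lambda\|f\|_\HH^2 .
\]
Its squared estimation error and the structural error are
\[
\mathcal E:=\|\hat{\boldsymbol f}\circ\hat A-g\circ A\|^2_{L^2(\rho_X)}\le4M^2,
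\qquad
\Delta:=\|f_\rho-g\circ A\|_{L^2(\rho_X)}\le M .
\]
We measure the perturbation in two ways. With maxima over $\pi\in\{\rho_X,\rho_{X,n}\}$, let
\[
\theta:=\max_\pi\sup_{h\ne0}\frac{\|h\circ\hat A-h\circ A\|_{L^2(\pi)}}{\|h\|_{\mu_n,\lambda}},
\qquad
\bar\theta:=\frac L{\sqrt\lambda}\max_\pi\|\hat A-A\|_{L^2(\pi)} .
\]
The Lipschitz bound gives $\theta\le\bar\theta$.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that, for all $\lambda\in(0,1]$,
\begin{align}
\E[\mathcal E]&\le C\Big(\mathcal A(\lambda)+M^2\frac{1+\mathcal G(\lambda)}n+M^2\,\E[\theta^2\wedge1]\Big),\label{eq:gen1}\\
\E[\mathcal E]&\le C\Big(\mathcal A(\lambda)+M^2\frac{1+\mathcal G(\lambda)}n+\Delta^2\,\E[\bar\theta^2\wedge1]+M^2\,\PP(\bar\theta>\tfrac12)\Big).\label{eq:gen2}
\end{align}
\end{theorem}

The first two terms bound the error for known $A$. The theorem requires no sample splitting and no relation between $n$ and $\lambda$.

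\subsection{Principal Component Analysis}

\begin{assumption}\label{ass:pca}
The input is centered, $\E[\exp(|X|^2/R^2)]\le2$, and the $d$-th and $(d+1)$-th largest eigenvalues of $\Sigma=\E[XX^\top]$ differ by at least $c_X>0$.
\end{assumption}

This is the PCA assumption of \citet{EIT}, with the sub-Gaussian constant expressed through $|X|$. From now on, the rows of $A,\hat A\in\R^{d\times D}$ are orthonormal bases of the leading $d$-dimensional eigenspaces of $\Sigma$ and $\hat\Sigma=\frac1m\sum_{i\le m}X_iX_i^\top$. The PCA projections are $P=A^\top A$ and $\hat P=\hat A^\top\hat A$.

We have $g(AX)=\E[Y\mid PX]$. Since $|\hat Ax|=|\hat Px|$, the representer theorem shows that $\hat f\circ\hat A$ coincides with the kernel regression on the projected inputs $\hat PX_i$, evaluated at $\hat Px$. Thus $\mathcal E$ is exactly the error studied by \citet{EIT}. It does not depend on the basis chosen for $\hat A$, so we may use the basis from the following known estimate.

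\begin{lemma}\label{lem:pca}
Under Assumption~\ref{ass:pca}, the basis $\hat A$ can be chosen so that $\eps:=\|\hat A-A\|_{\rm op}$ satisfies $\PP(\eps>t)\le2\exp(-cmt^2)$ for all $t>0$. In particular, $\E[\eps^2]\le C/m$.
\end{lemma}

\subsection{Minimax Rates for PCA and Kernel Regression}

We call the design \emph{regular} if $|X|\le R$ almost surely and the law of $AX$ satisfies Assumption~\ref{ass:reg}. The following is our main result.

\begin{theorem}\label{thm:main}
Grant Assumptions \ref{ass:kernel}, \ref{ass:ab} and \ref{ass:pca}, and let $m\ge n\ge1$.
\begin{itemize}
\item[(i)] For every $\lambda\in(0,1]$,
\[
\E[\mathcal E]\le C\Big(\lambda^\beta+\frac1{n\lambda^\alpha}+\frac{\Delta^2}{m\lambda}+e^{-cm\lambda}\Big).
\]
\item[(ii)] Suppose that the design is regular and that $K$ is positive semidefinite on $\R^{d+2}$. Then, for $n^{-1/(\beta+\alpha)}\le\lambda\le1$,
\[
\E[\mathcal E]\le C\Big(\lambda^\beta+\frac1{n\lambda^\alpha}+\frac1{m\lambda^{2\alpha/d}}\Big).
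\]
\end{itemize}
\end{theorem}

Since $\Delta\le M$ and $e^{-x}\le1/x$, balancing the terms gives the rates from the introduction.

\begin{corollary}\label{cor:rates}
Let $\gamma=1$ in case (i) and $\gamma=2\alpha/d$ in case (ii). For $\lambda=n^{-1/(\beta+\alpha)}\vee m^{-1/(\beta+\gamma)}$,
\[
\E[\mathcal E]\le C\Big(n^{-\frac\beta{\beta+\alpha}}+m^{-\frac\beta{\beta+\gamma}}\Big).
\]
In case (ii) with $d\ge2$, we have $\E[\mathcal E]\le Cn^{-\beta/(\beta+\alpha)}$ for every $m\ge n$.
\end{corollary}

By Markov's inequality, these bounds hold with probability $1-\eta$ after multiplication by $1/\eta$. For comparison, \citet{EIT} have the factor $\eta^{-2}$ in the PCA term and $\log(9/\eta)$ in the oracle terms.

Part (i) also shows the role of the structural error. If $\Delta=0$ and $\alpha+\beta>1$, it gives the oracle rate for $m=n$ and any design. For $\beta=1$ and an independent PCA sample, this is the type of conclusion obtained by \citet{BHW}.

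\medskip
For the lower bounds, let $K$ be a Mat\'ern kernel for which $\HH$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm, where $s>d/2+1$. It is positive definite in every dimension and satisfies Assumption~\ref{ass:kernel}. Let $\alpha=d/(2s)$, $\beta\in(0,1]$, $M=1$ and $c_X=1/8$. Fix $C_\alpha,C_\beta,R$ and $1/c_0$ sufficiently large, depending only on $d$ and $K$. Among the distributions which satisfy Assumptions~\ref{ass:ab} and~\ref{ass:pca}, let $\mathcal P(\bar\Delta)$ contain those with $\Delta\le\bar\Delta$, and let $\mathcal P_{\rm reg}$ contain those with a regular design. Define
\[
\mathcal R(\mathcal P):=\inf_{\hat F}\sup_{\rho\in\mathcal P}\E\big[\|\hat F-g\circ A\|^2_{L^2(\rho_X)}\big],
\]
where the infimum runs over all estimators based on the labeled and unlabeled data.

\begin{theorem}\label{thm:lower}
For all $D>d$, $m\ge n\ge1$ and $\bar\Delta\in[0,1]$,
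\begin{align*}
\mathcal R(\mathcal P(\bar\Delta))&\ge c\Big(n^{-\frac\beta{\beta+\alpha}}+\min\Big\{\bar\Delta^2,\ (\bar\Delta^2/m)^{\frac\beta{\beta+1}}\Big\}\Big),\\
\mathcal R(\mathcal P_{\rm reg})&\ge c\Big(n^{-\frac\beta{\beta+\alpha}}+m^{-\frac\beta{\beta+2\alpha/d}}\Big).
\end{align*}
\end{theorem}

Taking $\bar\Delta=1$, we see that both rates in Corollary~\ref{cor:rates} are minimax optimal. The Sobolev form in the introduction corresponds to $k=s\beta$. The dependence on the structural error is optimal as well, provided that $\bar\Delta^2\ge m^{-\beta'}$ for a fixed $\beta'<\beta$. Indeed, for $\lambda=n^{-1/(\beta+\alpha)}\vee(\bar\Delta^2/m)^{1/(\beta+1)}$, the exponential term in Theorem~\ref{thm:main}(i) is then negligible and the bounds match.

We do not claim optimality for every kernel, and we do not treat a data-driven choice of $\lambda$. Unbounded designs, such as Gaussian ones, are covered by part (i) of Theorem~\ref{thm:main} only.

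\section{Examples}\label{sec:ex}

\begin{example}[A uniform design]
In the main simulations of \citet[Section~4]{EIT}, $X$ is a rotation of a uniform vector on $[-1,1]^2\times[-0.1,0.1]^8$ and $d=2$. They remark that it is unclear whether the estimation of $P$ matters asymptotically. This design is regular. For their Gaussian and $C^2$ kernels, Corollary~\ref{cor:rates} gives the oracle rate with $m=n$ for every admissible pair $(\alpha,\beta)$, whether or not $Y$ depends on the discarded components.
\end{example}

The next two examples show how a small rotation of the principal subspace can change the target substantially. They share the following construction. Fix a smooth function $\chi\colon\R\to[0,1]$ which equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac25,\frac25]$. Let
\[
X=(U,V,\omega/4,0,\dots,0),\qquad Y=\omega F(U),
\]
where $|F|\le\chi$, $\omega\in\{-1,1\}$, and $V$ is uniform on $[-1,1]^{d-1}$ and independent of $(U,\omega)$. For $t\in[0,\frac12]$, the pair $(U,\omega)$ is drawn from each of two parts with probability $\frac12$:
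\begin{itemize}
\item \emph{Inner part:} $U$ has a symmetric law on $[-\frac12,\frac12]$, specified below, and $\omega$ is an independent uniform sign.
\item \emph{Outer part:} $U$ is uniform on $\{\frac12<|u|\le1\}$ and $\E[\omega\mid U]=t\operatorname{sign}(U)$.
\end{itemize}
Call the resulting distribution $\rho^t$. The input is centered, and the covariance matrix of $(U,\omega/4)$ is
\[
\begin{pmatrix}v&3t/32\\3t/32&1/16\end{pmatrix},\qquad v=\E[U^2]\in[\tfrac14,1].
\]
Given $\kappa\in(0,\frac1{100}]$, we choose
\begin{equation}\label{eq:t}
t=\frac{32}3\cdot\frac{4\kappa(v-1/16)}{1-16\kappa^2}\le50\kappa .
\end{equation}
Then $(1,4\kappa)$ is an eigenvector with eigenvalue at least $\frac14$, and the other eigenvalue is at most $\frac1{16}$. The coordinates of $V$ have variance $\frac13$. Hence $\rho^0$ and $\rho^t$ satisfy Assumption~\ref{ass:pca} with $c_X=\frac18$.

Under $\rho^0$ we have $AX=(U,V)$, and the target is zero. Under $\rho^t$,
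\[
AX=\big((1+16\kappa^2)^{-1/2}\,\tilde U,\ V\big),\qquad\tilde U:=U+\kappa\omega,
\]
and the target is $G(\tilde U)$, where $G(u):=\E[Y\mid\tilde U=u]$.

\begin{example}[A narrow cluster]\label{ex:cluster}
Let $F=a\chi$ with $a\in(0,1]$, and let $N\in\mathbb N$ satisfy $\kappa N\le\frac14$. On the inner part, let $U/\kappa$ be a sum of $N-1$ independent uniform signs. There, $\tilde U/\kappa$ is a sum of $N$ such signs, one of which is $\omega$, and $|\tilde U|\le\frac14$. On the outer part, $|\tilde U|\ge0.49$ and $Y=0$. Exchangeability of the signs gives
\[
G(u)=\frac{a}{\kappa N}\,u\chi(u),\qquad\E[G(\tilde U)^2]=\frac{a^2}{2N}.
\]
\end{example}

\begin{example}[An oscillating residual]\label{ex:osc}
Let $U$ be uniform on $[-\frac12,\frac12]$ on the inner part, and let $F(u)=\chi(u)\sin(Nu)$ with $1\le N\le1/\kappa$. The density of $\tilde U$ lies in $[\frac18,\frac34]$ on its support $[-1-\kappa,1+\kappa]$, so both designs are regular. Given $\tilde U=u$ with $|u|\le\frac12-\kappa$, the two values of $\omega$ are equally likely. For larger $|u|$, we have $F(u\pm\kappa)=0$. Therefore
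\[
G(u)=\tfrac12\big(F(u-\kappa)-F(u+\kappa)\big),
\]
which equals $-\sin(N\kappa)\cos(Nu)$ for $|u|\le\frac15$. It follows that
\[
\E[G(\tilde U)^2]\ge c(\kappa N)^2,\qquad\|G^{(j)}\|_\infty\le C_j\,\kappa N^{j+1}\quad(j\ge0).
\]
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:kernel}}

By Bochner's theorem, $\phi(|z|)=\int e^{i\langle\xi,z\rangle}\nu(d\xi)$ for a rotation invariant probability measure $\nu$ on $\R^d$. Assumption~\ref{ass:kernel} and Fatou's lemma give $\int|\xi|^2d\nu\le dL^2$. Every $h\in\HH$ has the form
\begin{equation}\label{eq:spectral}
h(z)=\int e^{i\langle\xi,z\rangle}a_h(\xi)\,\nu(d\xi),\qquad\|a_h\|_{L^2(\nu)}=\|h\|_\HH .
\end{equation}
The finite second moment implies that $z\mapsto K_z$ is continuously differentiable in $\HH$, and hence $\HH\subseteq C^1(\R^d)$.

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $T_N=\int K_z\otimes K_z\,d\mu_N$. Expanding the determinant in principal minors of the Gram matrix, and comparing with Fredholm's expansion by means of $\binom Nk N^{-k}\le1/k!$, we get
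\begin{equation}\label{eq:det}
\E[\det(I+T_N/\lambda)]=\sum_{k=0}^N\binom Nk\frac1{(N\lambda)^k}\int\det\big(K(z_i,z_j)\big)_{i,j\le k}\,d\mu^{\otimes k}\le\det(I+T/\lambda)=e^{\mathcal G(\lambda)}.
\end{equation}
(The corresponding bound for the expected logarithm is familiar from \citealp{SKF}.)

For $t>0$, the set $\{h:\sqrt\lambda\|h\|_\HH\le t\}$ is an ellipsoid in $L^2(\mu_{2n})$. Its semi-axes are $ta_j$, where the $a_j^2$ are the eigenvalues of $T_{2n}/\lambda$. Dropping the axes with $a_j\le1$ moves each point by at most $t$. Take a maximal $2t$-separated subset of the remaining ellipsoid. The open balls of radius $t$ around its points are disjoint and lie in twice that ellipsoid. Hence the subset has at most
\[
\prod_{a_j>1}2a_j\le\prod_j(1+a_j^2)=\det(I+T_{2n}/\lambda)
\]
elements, and it covers the original ellipsoid at radius $3t$. Clipping and subtracting $g$ do not increase distances.

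Theorem 11.2 of \citet{GKKW} states that, for a class $\mathcal F$ of functions bounded by $b$ and for $x>0$,
\[
\PP\big(\exists f\in\mathcal F:\|f\|_{L^2(\mu)}-2\|f\|_{L^2(\mu_n)}>x\big)\le3\,\E\big[\mathcal N\big(\tfrac{\sqrt2}{24}x,\mathcal F,L^2(\mu_{2n})\big)\big]e^{-nx^2/(288b^2)},
\]
where $\mathcal N$ is the covering number. For $\mathcal F=\{\boldsymbol h-g:\sqrt\lambda\|h\|_\HH\le t\}$, $b=2M$ and $x=51t$, the right hand side is at most $3\exp(\mathcal G(\lambda)-2nt^2/M^2)$.

We apply this with $2^jt$ in place of $t$, for all $j\ge0$. For any $h$, the least $j$ with $2^jt\ge\sqrt\lambda\|h\|_\HH$ satisfies $2^jt\le t+2\sqrt\lambda\|h\|_\HH$. A union bound therefore gives $\PP(\Xi>51t)\le Ce^{-nt^2/M^2}$ whenever $nt^2/M^2\ge1+\mathcal G(\lambda)$. Integrating the tail proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grad}]
Put $s=d/(2\alpha)$ and $k=\lceil s\rceil$, so that $\lambda=r^{2s}$.

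\emph{Step 1: Decay of the spectral density.} The measure $\nu$ is the projection of a rotation invariant measure on $\R^{d+2}$. The uniform distribution on a centered sphere in $\R^{d+2}$ projects to the uniform distribution on a centered ball in $\R^d$. Hence, apart from a possible atom at zero, $\nu$ has a density $\psi(|\xi|)$ with $\psi$ non-increasing. We claim that
\begin{equation}\label{eq:psi}
\psi(t)\le Ct^{-2s}\quad\text{and}\quad\int_{|\xi|>t}|\xi|^2\,d\nu\le Ct^{d+2-2s}\qquad\text{for }t\ge\tfrac12 .
\end{equation}

The set $\Omega$ contains a cube of side $\ell=c_0/\sqrt d$. Let $\mathcal V_N$ be the $N^d$-dimensional space spanned by the Dirichlet eigenfunctions of this cube with indices in $\{1,\dots,N\}^d$, extended by zero. Put $t_N=\sqrt{2d}\,\pi N/\ell$. Every $v\in\mathcal V_N$ satisfies $\|\nabla v\|_2^2\le\frac12t_N^2\|v\|_2^2$ in $L^2(\R^d)$. Thus the ball $\{|\xi|\le t_N\}$ carries at least half of $\int|\hat v|^2$, where $\hat v$ is the Fourier transform. For $f=v/(d\mu/dz)$ on $\Omega$, this gives
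\[
\iint K(z,z')f(z)f(z')\,\mu(dz)\mu(dz')=\int|\hat v|^2d\nu\ge c\,\psi(t_N)\|v\|_2^2\ge c\,\psi(t_N)\|f\|^2_{L^2(\mu)} .
\]
By the min-max principle, $\psi(t_N)\le C\sigma_{N^d}\le CN^{-2s}$. Monotonicity and $\psi(\frac12)\le1/\mathrm{vol}(B(0,\frac12))$ yield the first claim in \eqref{eq:psi}. The second follows by integration if $2s>d+2$, and from $\int|\xi|^2d\nu\le dL^2$ otherwise.

\emph{Step 2: Local polynomial approximation.} Let $(z_j)$ be a maximal $r$-separated subset of $\Omega$, and let $B_j=B(z_j,2r)$. There are at most $Cr^{-d}$ such points. We show that, for every $h\in\HH$, there are polynomials $p_j$ of degree less than $k$ with
\begin{equation}\label{eq:local}
r^d\sum_j\eta_j\le C\lambda\|h\|_\HH^2,\qquad\eta_j:=\sup_{B_j}\big(|h-p_j|^2+r^2|\nabla(h-p_j)|^2\big).
\end{equation}
If $v\in L^2(\R^d)$ has spectrum in $\{|\xi|\le2b\}$ and $b\ge1/r$, then the Plancherel--P\'olya type inequality
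\begin{equation}\label{eq:PP}
\sum_j\sup_{B_j}|v|^2\le Cb^d\|v\|_2^2
\end{equation}
holds. To see this, tile $\R^d$ by cubes $Q$ of side $1/b$. Each cube meets a bounded number of the $B_j$, and the Sobolev embedding gives $\sup_Q|v|^2\le Cb^d\sum_{l\le d}b^{-2l}\int_Q|\nabla^lv|^2$. Summing and using $\|\nabla^lv\|_2\le Cb^l\|v\|_2$ gives \eqref{eq:PP}.

Let $b_l=2^l/r$. Split the integral \eqref{eq:spectral} as $h=h_{\rm low}+h_{\rm mid}+\sum_{l\ge0}h_l$, according to the regions $|\xi|\le1$, $1<|\xi|\le1/r$ and $b_l<|\xi|\le2b_l$. The pieces are orthogonal in $\HH$, and the series and its gradient converge uniformly.

Plancherel's theorem gives $\|h_l\|_2^2\le C\psi(b_l)\|h_l\|_\HH^2$. We apply \eqref{eq:PP} to $h_l$ and $\nabla h_l$, followed by the triangle and Cauchy--Schwarz inequalities. For $h_{\rm high}=\sum_lh_l$, we obtain
\begin{align*}
r^d\sum_j\sup_{B_j}\big(|h_{\rm high}|^2+r^2|\nabla h_{\rm high}|^2\big)
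&\le Cr^{d+2}\|h\|_\HH^2\sum_{l\ge0}b_l^{d+2}\psi(b_l)\\
&\le Cr^{d+2}\|h\|_\HH^2\int_{|\xi|>1/(2r)}|\xi|^2\,d\nu\ \le\ Cr^{2s}\|h\|_\HH^2,
\end{align*}
where the second line uses the monotonicity of $\psi$ and \eqref{eq:psi}.

For the other two pieces, we have $\|\nabla^kh_{\rm low}\|_\infty\le C\|h\|_\HH$ and
\[
\|\nabla^kh_{\rm mid}\|_2^2\le C\|h\|_\HH^2\sup_{1\le t\le1/r}t^{2k}\psi(t)\le Cr^{2s-2k}\|h\|_\HH^2 .
\]
Together with \eqref{eq:PP} and $r^{2s-2k}\ge1$, this yields
\[
r^d\sum_j\sup_{B_j}|\nabla^k(h_{\rm low}+h_{\rm mid})|^2\le Cr^{2s-2k}\|h\|_\HH^2 .
\]
Hence \eqref{eq:local} holds with $p_j$ the Taylor polynomial of $h_{\rm low}+h_{\rm mid}$ at $z_j$ of degree $k-1$.

\emph{Step 3: Sampling.} The sets $\Omega_j=\Omega\cap B(z_j,r)$ cover $\Omega$ with bounded overlap, and $\mu(\Omega_j)\le Cr^d$. Each $\Omega_j$ contains a ball of radius $c_0r/(2R+1)$, obtained by shrinking the ball from Assumption~\ref{ass:reg} towards $z_j$. By scaling and equivalence of norms in finite dimension, all polynomials $p$ of degree less than $k$ satisfy
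\begin{equation}\label{eq:markov}
r^d\sup_{B_j}\big(|p|^2+r^2|\nabla p|^2\big)\le C\int_{\Omega_j}p^2\,d\mu .
\end{equation}
Choose a basis of these polynomials which is orthonormal in $L^2(\mu|_{\Omega_j})$. By \eqref{eq:markov}, the entries of its empirical Gram matrix are averages of independent variables whose absolute values and variances are at most $Cr^{-d}$. By Bernstein's inequality and a union bound, all these matrices are within $\frac12$ of the identity in operator norm, with probability at least $1-Cr^{-d}e^{-cnr^d}$.

On this event, $\int_{\Omega_j}p^2d\mu\le2\int_{\Omega_j}p^2d\mu_n$ for all $p$ and $j$, and $\mu_n(\Omega_j)\le Cr^d$. Consequently,
\[
r^{d+2}\sup_{B_j}|\nabla h|^2\le C\int_{\Omega_j}p_j^2\,d\mu_n+Cr^d\eta_j\le C\int_{\Omega_j}h^2\,d\mu_n+Cr^d\eta_j .
\]
The integral in the proposition is at most $Cr^d\sum_j\sup_{B_j}|\nabla h|^2$. By the last display and \eqref{eq:local}, this is at most $Cr^{-2}\|h\|^2_{\mu_n,\lambda}$.
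\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $(Z_j,Y_j)\sim\rho_j$, $j=1,2$, be any coupling, and put $u=f_1-f_2$. Subtracting the normal equations $\lambda\langle f_j,u\rangle_\HH=\E[(Y_j-f_j(Z_j))u(Z_j)]$ gives
\[
\|u\|^2_{\rho_1,\lambda}=\E\big[\big(Y_1-Y_2-f_2(Z_1)+f_2(Z_2)\big)u(Z_1)\big]+\E\big[\big(Y_2-f_2(Z_2)\big)\big(u(Z_1)-u(Z_2)\big)\big].
\]
Interpolation between $L^2$ and $L^\infty$ shows that $\|u\|_{L^q(\rho_1)}\le\lambda^{1/2-1/p}\|u\|_{\rho_1,\lambda}$. Moreover, $\|u\|_{\rm Lip}\le L\lambda^{-1/2}\|u\|_{\rho_1,\lambda}$. H\"older's inequality and the infimum over couplings give the first bound.

Comparing $f_2$ with the zero function shows that $\|y-f_2\|^2_{L^2(\rho_2)}+\lambda\|f_2\|^2_\HH\le M^2$. Hence $\|f_2\|_{\rm Lip}\le LM\lambda^{-1/2}$ and $|y-f_2|\le2M\lambda^{-1/2}$. By interpolation, $\|y-f_2\|_{L^q(\rho_2)}\le2M\lambda^{1/2-1/p}$, and the second bound follows.

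For the converse, identify $\R$ with a coordinate axis. Choose $a>0$ with $\phi'(a)\ne0$, put $b=\sqrt\lambda$, and let
\[
\rho_1=\tfrac12\big(\delta_{(b,M)}+\delta_{(-b,-M)}\big),\qquad
\rho_2=(1-\lambda)\rho_1+\tfrac\lambda2\big(\delta_{(a,0)}+\delta_{(-a,0)}\big).
\]
Then $W_p(\rho_1,\rho_2)\le C\lambda^{1/p}$. By symmetry and uniqueness, $f_1$ and $f_2$ are odd. Let $v=(K_b-K_{-b})/(2b)$ and $w=(K_a-K_{-a})/2$. For odd $f$ and $h=\sqrt\lambda f$, the two objectives are
\[
(M-\langle h,v\rangle_\HH)^2+\|h\|_\HH^2
\quad\text{and}\quad
(1-\lambda)(M-\langle h,v\rangle_\HH)^2+\langle h,w\rangle_\HH^2+\|h\|_\HH^2 .
\]
Minimizing them gives $f_j(b)=Mc_j/(1+c_j)$, where
\[
c_1=\|v\|_\HH^2\le L^2,\qquad c_2=(1-\lambda)\Big(\|v\|_\HH^2-\frac{\langle v,w\rangle_\HH^2}{1+\|w\|_\HH^2}\Big).
\]
As $\lambda\to0$, we have $\langle v,w\rangle_\HH\to-\phi'(a)\ne0$. Thus $\|f_1-f_2\|_{L^2(\rho_1)}=|f_1(b)-f_2(b)|$ stays bounded away from zero.
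\end{proof}

\subsection{Proofs for Section \ref{sec:dimred}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Equip $\R^n$ with $\langle v,w\rangle_n=\frac1n\sum_iv_iw_i$. Let $Z_i=A(X_i)$, $\hat Z_i=\hat A(X_i)$ and $e_i=Y_i-g(Z_i)$. Write $Sh=(h(Z_i))_{i\le n}$ and $\hat Sh=(h(\hat Z_i))_{i\le n}$. With $f_0=f_{\lambda,\tilde\rho}$, define
\begin{align*}
a^2&=\|f_0-g\|^2_{L^2(\mu_n)}+\lambda\|f_0\|_\HH^2,
&b&=\max_{\pi\in\{\rho_X,\rho_{X,n}\}}\|f_0\circ\hat A-f_0\circ A\|_{L^2(\pi)},\\
\zeta_1&=\sup_{h\ne0}\frac{\langle e,Sh\rangle_n}{\|h\|_{\mu_n,\lambda}},
&\zeta_2&=\sup_{h\ne0}\frac{\langle e,(\hat S-S)h\rangle_n}{\|h\|_{\mu_n,\lambda}} .
\end{align*}

\emph{Step 1: A deterministic bound.} Suppose that $\theta\le\frac12$. Let $u=\hat f-f_0$ and $J^2=\|\hat Su\|_n^2+\lambda\|u\|_\HH^2$. The triangle inequality gives $\|u\|_{\mu_n,\lambda}\le2J$. The normal equation for $\hat f$ yields
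\begin{align*}
J^2&=\langle Sg+e-\hat Sf_0,\hat Su\rangle_n-\lambda\langle f_0,u\rangle_\HH\\
&=\Big(\langle S(g-f_0),\hat Su\rangle_n-\lambda\langle f_0,u\rangle_\HH\Big)+\langle(S-\hat S)f_0,\hat Su\rangle_n+\langle e,Su\rangle_n+\langle e,(\hat S-S)u\rangle_n\\
&\le(a+b+2\zeta_1+2\zeta_2)J .
\end{align*}
Hence $\|u\|_{\mu_n,\lambda}\le4(a+b+\zeta_1+\zeta_2)$. Since clipping is a contraction which fixes $g$, the definitions of $\theta$ and $\Xi$ give
\begin{align*}
\sqrt{\mathcal E}&\le\|\hat f\circ\hat A-\hat f\circ A\|_{L^2(\rho_X)}+\|\hat{\boldsymbol f}-g\|_{L^2(\mu)}\\
&\le b+\tfrac12\|u\|_{\mu_n,\lambda}+2\|\hat f-g\|_{L^2(\mu_n)}+102\sqrt\lambda\|\hat f\|_\HH+\Xi .
\end{align*}
Both $\|\hat f-g\|_{L^2(\mu_n)}$ and $\sqrt\lambda\|\hat f\|_\HH$ are at most $a+\|u\|_{\mu_n,\lambda}$. We conclude that
\begin{equation}\label{eq:master}
\mathcal E\le C\big(a^2+\zeta_1^2+\Xi^2+b^2+\zeta_2^2\big)\qquad\text{on }\{\theta\le\tfrac12\}.
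\end{equation}

\emph{Step 2: The terms which do not involve $\hat A$.} We have $\E[a^2]=\mathcal A(\lambda)$, and Lemma~\ref{lem:transfer} bounds $\E[\Xi^2]$. Further, $\zeta_1=\|\frac1n\sum_ie_i(T_n+\lambda)^{-1/2}K_{Z_i}\|_\HH$. Given $Z_1,\dots,Z_n$, the $e_i$ are independent and centered with variances at most $M^2$. By $\frac x{1+x}\le\log(1+x)$, Jensen's inequality and \eqref{eq:det},
\[
\E[\zeta_1^2]\le\frac{M^2}n\E\big[\Tr\big(T_n(T_n+\lambda)^{-1}\big)\big]\le\frac{M^2}n\E\big[\log\det(I+T_n/\lambda)\big]\le\frac{M^2\mathcal G(\lambda)}n .
\]

\emph{Step 3: Proof of \eqref{eq:gen1}.} We have $b\le\theta\|f_0\|_{\mu_n,\lambda}\le\theta(M+a)$ and $\zeta_2\le2M\theta$. On $\{\theta\le\frac12\}$ we insert these bounds into \eqref{eq:master}. On the complement, $\mathcal E\le4M^2\le16M^2(\theta^2\wedge1)$. Taking expectations proves \eqref{eq:gen1}.

\emph{Step 4: Proof of \eqref{eq:gen2}.} The event $\{\bar\theta>\frac12\}$ contributes at most $4M^2\PP(\bar\theta>\frac12)$. Its complement is determined by $X_1,\dots,X_m$. There, \eqref{eq:master} applies and $b\le\bar\theta\sqrt\lambda\|f_0\|_\HH\le a$. Split $e_i=e_i'+e_i''$ with $e_i'=f_\rho(X_i)-g(Z_i)$ and $e_i''=Y_i-f_\rho(X_i)$. Then
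\[
\zeta_2\le\bar\theta\|e'\|_n+\lambda^{-1/2}\Big\|\frac1n\sum_{i=1}^ne_i''\big(K_{\hat Z_i}-K_{Z_i}\big)\Big\|_\HH .
\]
Given $X_1,\dots,X_m$, the $e_i''$ are independent and centered with variances at most $M^2$. The conditional second moment of the last term is therefore at most $M^2\bar\theta^2/n\le M^2/n$. For the first term,
\[
\bar\theta^2\|e'\|_n^2\le2\Delta^2(\bar\theta^2\wedge1)+\big(\|e'\|_n^2-2\Delta^2\big)_+ .
\]
If $\Delta=0$, the right hand side vanishes almost surely. Otherwise, note that $\|e'\|_n^2$ has mean $\Delta^2$ and variance at most $4M^2\Delta^2/n$. The inequality $(x-2y)_+\le(x-y)^2/(4y)$, valid for $y>0$, shows that the positive part has mean at most $M^2/n$. This proves \eqref{eq:gen2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pca}]
By the Davis--Kahan theorem in the form of \citet[Theorem~2]{YWS}, the basis can be chosen with $\eps\le2^{3/2}\|\hat\Sigma-\Sigma\|_{\rm HS}/c_X$. Assumption~\ref{ass:pca} implies $\E\|XX^\top-\Sigma\|_{\rm HS}^k\le\frac12k!\,b^k$ for all $k\ge2$, with $b=CR^2$. Under this condition, the Bernstein inequality in Hilbert spaces \citep{PS} states that
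\[
\PP\big(\|\hat\Sigma-\Sigma\|_{\rm HS}>x\big)\le2\exp\Big(-\frac{mx^2}{2b^2+2bx}\Big).
\]
This proves the tail bound for $t\le2$, which suffices because $\eps\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assumption~\ref{ass:ab} and \eqref{eq:G}, the first two terms in \eqref{eq:gen1} and \eqref{eq:gen2} are at most $C(\lambda^\beta+n^{-1}\lambda^{-\alpha})$. This expression also absorbs terms of order $1/n$.

(i) We have $\E|X|^2\le R^2$ and, by Chebyshev's inequality, $\frac1n\sum_{i\le n}|X_i|^2\le2R^2$ outside an event of probability $C/n$. Outside that event, $\bar\theta^2\le2L^2R^2\eps^2/\lambda$. Lemma~\ref{lem:pca} gives
\[
\E[\bar\theta^2\wedge1]\le\frac C{m\lambda}+\frac Cn,\qquad\PP(\bar\theta>\tfrac12)\le2e^{-cm\lambda}+\frac Cn,
\]
and the claim follows from \eqref{eq:gen2}.

(ii) Let $r=\lambda^{\alpha/d}$. Since $nr^d\ge n^{\beta/(\beta+\alpha)}$, the event of Proposition~\ref{prop:grad} fails with probability at most $C/n$. If $R\eps\le r$, then
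\[
|h(\hat Ax)-h(Ax)|\le R\eps\sup_{B(Ax,r)}|\nabla h|\qquad\text{for all }|x|\le R,
\]
and so $\theta^2\le C\eps^2/r^2$ on that event. If $R\eps>r$, then $\theta^2\wedge1\le R^2\eps^2/r^2$ holds trivially. Hence $\E[\theta^2\wedge1]\le C/(mr^2)+C/n$, and the claim follows from \eqref{eq:gen1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to bound the minimax risk from below by each summand separately.

\emph{Step 1: Verification of Assumption \ref{ass:ab}.} All measures $\mu$ used below are concentrated on $[-2,2]^d$, and every such measure satisfies part (i). Indeed, multiply $h\in\HH$ by a smooth cutoff which equals one on this cube, and expand the product in a Fourier series on $[-\pi,\pi]^d$. The coefficients satisfy $\sum_l(1+|l|^2)^s|c_l|^2\le C\|h\|_\HH^2$. The embedding $\HH\to L^2(\mu)$ is therefore the sum of an operator of rank at most $CN^d$ and an operator with squared Hilbert--Schmidt norm at most $C\sum_{|l|>N}|l|^{-2s}$. It follows that $\sum_{j>CN^d}\sigma_j\le CN^{d-2s}$ for all $N\ge1$, and monotonicity gives $\sigma_j\le Cj^{-2s/d}$.

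For part (ii), note that any version of $g$ in $\HH$ satisfies
\begin{equation}\label{eq:interp}
\mathcal A(\lambda)\le\min\big\{\|g\|^2_{L^2(\mu)},\lambda\|g\|_\HH^2\big\}\le\|g\|_{L^2(\mu)}^{2-2\beta}\|g\|_\HH^{2\beta}\,\lambda^\beta .
\end{equation}

\emph{Step 2: The term in $n$.} This is the classical argument behind the rate of \citet{Stone}. Let $X=(Z,0)$ with $Z$ uniform on $[-1,1]^d$, so that the design is regular and $\Delta=0$. Fix a smooth nonzero function $\varphi$ with values in $[0,1]$ and support in $(0,1)^d$, and put $N=\lceil n^{1/(2s\beta+d)}\rceil$. Let $Y\in\{-1,1\}$ have conditional mean
\[
g_\tau(z)=\tfrac12N^{-s\beta}\sum_{j\in\{0,\dots,N-1\}^d}\tau_j\,\varphi(Nz-j),\qquad\tau_j\in\{-1,1\}.
\]
We have $\|g_\tau\|_\infty\le\frac12N^{-s\beta}$ and, by interpolation between integer orders, $\|g_\tau\|_\HH\le CN^{s-s\beta}$. Thus \eqref{eq:interp} gives $\mathcal A(\lambda)\le C\lambda^\beta$. If two sign vectors differ in one entry, the Kullback--Leibler divergence between the laws of the data is at most $\frac43nN^{-2s\beta}(2N)^{-d}\le\frac23$. Assouad's lemma \citep[Theorem~2.12]{Tsybakov} gives the lower bound $cN^{-2s\beta}\ge cn^{-\beta/(\beta+\alpha)}$ for both classes.

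\emph{Step 3: Reduction to two hypotheses.} Take $\rho^0$ and $\rho^t$ from Section~\ref{sec:ex}, with $\kappa=1/(100\sqrt m)$ and $t$ as in \eqref{eq:t}. Their likelihood ratio is $1+t\omega\operatorname{sign}(U)$ on the outer part and $1$ on the inner part. Even if all $m$ inputs are labeled, the Kullback--Leibler divergence between the samples is at most $mt^2/2\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Let $\pi$ be the restriction of $\rho_X$ to the inner part, which is the same under both hypotheses. In both examples, $G(\tilde U)$ vanishes on the outer part. Every function $\hat F$ therefore satisfies
\[
\|\hat F\|^2_{L^2(\pi)}+\|\hat F-G(\tilde U)\|^2_{L^2(\pi)}\ge\tfrac12\E[G(\tilde U)^2].
\]
Integrating against the minimum of the two sampling distributions shows that every estimator has risk at least $\frac3{16}\E[G(\tilde U)^2]$ under one of the hypotheses.

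It remains to choose the parameters so that Assumption~\ref{ass:ab}(ii) holds under $\rho^t$; under $\rho^0$ it is trivial. As a version of $g$, we take $G((1+16\kappa^2)^{1/2}z_1)$ times a fixed smooth cutoff in $(z_2,\dots,z_d)$ which equals one on $[-1,1]^{d-1}$.

\emph{Step 4: General designs.} We may assume $\bar\Delta>0$. In Example~\ref{ex:cluster}, let
\[
a=\bar\Delta/8,\qquad N=\big\lceil(a\kappa^{-\beta})^{2/(1+\beta)}\big\rceil .
\]
Then $\kappa N\le\kappa+a\le\frac14$, and $\Delta\le a$ under both hypotheses. Since $\|g\|_{L^2(\mu)}^2=a^2/(2N)$ and $\|g\|_\HH\le Ca/(\kappa N)$, inequality \eqref{eq:interp} gives $\mathcal A(\lambda)\le Ca^2\kappa^{-2\beta}N^{-1-\beta}\lambda^\beta\le C\lambda^\beta$. Both distributions thus belong to $\mathcal P(\bar\Delta)$, and
\[
\E[G(\tilde U)^2]=\frac{a^2}{2N}\ge\frac14\min\big\{a^2,(a\kappa)^{2\beta/(1+\beta)}\big\}\ge c\min\big\{\bar\Delta^2,(\bar\Delta^2/m)^{\beta/(1+\beta)}\big\}.
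\]

\emph{Step 5: Regular designs.} In Example~\ref{ex:osc}, let $N=\kappa^{-1/(1+s\beta)}$. The derivative bounds and interpolation give $\|g\|_{L^2(\mu)}\le C\kappa N$ and $\|g\|_\HH\le C\kappa N^{1+s}$. By \eqref{eq:interp}, $\mathcal A(\lambda)\le C\kappa^2N^{2+2s\beta}\lambda^\beta=C\lambda^\beta$. Both distributions thus belong to $\mathcal P_{\rm reg}$, and
\[
\E[G(\tilde U)^2]\ge c(\kappa N)^2\ge c\,m^{-s\beta/(1+s\beta)}=c\,m^{-\beta/(\beta+2\alpha/d)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bing et~al.(2025)]{BHW}
X.~Bing, X.~He, and C.~Wang. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022, 2025.

\bibitem[Christmann et~al.(2018)]{CXZ}
A.~Christmann, D.~Xiang, and D.-X.~Zhou. Total stability of kernel methods. \emph{Neurocomputing}, 289:101--118, 2018.

\bibitem[Eckstein et~al.(2023)]{EIT}
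S.~Eckstein, A.~Iske, and M.~Trabs. Dimensionality reduction and Wasserstein stability for kernel regression. \emph{Journal of Machine Learning Research}, 24(334):1--35, 2023.

\bibitem[Forzani et~al.(2023)]{FRS}
L.~Forzani, D.~Rodriguez, and M.~Sued. Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537, 2023.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Kim and Kim(2026)]{KimKim}
K.~Kim and J.~Kim. Semi-supervised learning with noisy proxy covariates: Generalization bounds and distribution regression. arXiv:2606.00512, 2026.

\bibitem[Klock et~al.(2021)]{KLV}
T.~Klock, A.~Lanteri, and S.~Vigogna. Estimating multi-index models with response-conditional least squares. \emph{Electronic Journal of Statistics}, 15(1):589--629, 2021.

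\bibitem[Mammen et~al.(2012)]{MRS}
E.~Mammen, C.~Rothe, and M.~Schienle. Nonparametric regression with nonparametrically generated covariates. \emph{The Annals of Statistics}, 40(2):1132--1170, 2012.

\bibitem[Narcowich et~al.(2005)]{NWW}
F.~J.~Narcowich, J.~D.~Ward, and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Mathematics of Computation}, 74(250):743--763, 2005.

\bibitem[Pinelis and Sakhanenko(1986)]{PS}
I.~F.~Pinelis and A.~I.~Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory of Probability and its Applications}, 30(1):143--148, 1986.

\bibitem[Seeger et~al.(2008)]{SKF}
M.~W.~Seeger, S.~M.~Kakade, and D.~P.~Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Transactions on Information Theory}, 54(5):2376--2382, 2008.

\bibitem[Steinwart et~al.(2009)]{SHS}
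I.~Steinwart, D.~Hush, and C.~Scovel. Optimal rates for regularized least squares regression. In \emph{Conference on Learning Theory}, 2009.

\bibitem[Stone(1982)]{Stone}
C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10(4):1040--1053, 1982.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wedin(1973)]{Wedin}
P.-\AA.~Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

\bibitem[Yu et~al.(2015)]{YWS}
Y.~Yu, T.~Wang, and R.~J.~Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102(2):315--323, 2015.

\end{thebibliography}

\end{document}
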